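# A Short Proof of the $k$-Level Bounds for Stationary Divisor Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary divisor method apportions seats by scaling the populations of $n$ states and rounding at a threshold $\delta\in[0,1]$. How often can the outcome change as $\delta$ varies? Cembrano, Correa, Schmidt-Kraepelin, Tsigonias-Dimitriadis, and Verdugo showed that the worst case, over all populations and house sizes, has the same order as the maximum complexity $L(n)$ of a level in an arrangement of $n$ lines. We give a short, self-contained proof of their theorem, with explicit constants: the maximum number of breaking points lies between $L(n)/2+2$ and $16L(n)+17$.

The upper bound rests on the fact that raising the threshold within $(0,1)$ never costs a state more than one seat. The lower bound rests on a single identity, which turns the $k$-sets of an arrangement into apportionments.

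## 1 Introduction

Dividing a legislature among states in proportion to their populations requires a rule for rounding. The methods of Adams, Webster/Sainte-Laguë, and Jefferson/D'Hondt all multiply the populations by a common factor and round up when the fractional part passes a threshold $\delta$, equal to $0$, $1/2$, and $1$, respectively. Letting $\delta$ range over $[0,1]$ gives the *stationary divisor methods*. For a fixed instance, the *breaking points* divide $[0,1]$ into open intervals on which the outcome is constant. Their number measures how much the choice of method can matter.

Cembrano et al. [2024, Theorem 1] discovered that this number is governed by a classical quantity from discrete geometry. Every asymptotic upper or lower bound on the worst-case complexity of a $k$-level of $n$ lines is also a bound on the worst-case number of breaking points with $n$ states. This paper gives a simpler proof of that theorem.

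### 1.1 Our Contribution and Techniques

We prove both directions in full as Theorem 1. We keep the original representation of seats by lines, but we count the *sets* of lowest lines, known as $k$-sets, instead of following the level itself. This removes the local analysis of vertices and ties that the original proof uses in both directions (its Proposition 2).

For the upper bound, Cembrano et al. use a potential function to show that at most $2n-1$ lines meet the level. In Section 3.2 we observe instead that a state never has more than one seat fewer than at the start, nor more than one seat more than at the end. Summing over the states leaves at most $2n$ undecided seats.

The larger simplification is in the lower bound. The original proof normalizes the slopes to lie in $(1,2)$ and the intercept-to-slope ratios to be integers. It then takes the reciprocals of the slopes as populations, and shows by a case analysis that the other lines of each state avoid the level. In Section 3.3 we let slopes be *seat counts*. A line $a_iu+b_i$ with integer coefficients and positive slope becomes a state with population
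$$p_i=M(2a_i+1)-b_i$$
for a large integer $M$. One identity shows that, for each $k$-set, some threshold gives $a_i+1$ seats to the states $i$ in the set and $a_i$ seats to the others.

Two short lemmas about lines convert these bounds into statements about levels, and both are proved in Appendix A. One is the standard comparison of $k$-sets with $k$-levels. The other passes from $2n$ lines to $n$ lines. The original proof leaves that step implicit, and it can be skipped for any upper bound $g$ with $g(2n)=\mathcal O(g(n))$. We assume neither general position nor distinct populations.

### 1.2 Related Work

The theorem, the lines representing seats, and the plan of reducing to about $2n$ of them are due to Cembrano et al. [2024]. Our comparisons refer to the arXiv version of their paper, and we know of no other proof. Jones, Ohlinger, and Wilson [2025] study the related problem of counting the orders in which stationary methods award seats.

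For a fixed divisor method, the descriptions by cheapest seats and by a minimization problem are classical [Balinski and Young, 2001; Gaffke and Pukelsheim, 2008]. Reitzig and Wild [2015] bound the multiplier from both sides to narrow the search to $\mathcal O(n)$ candidate seats, which is similar in spirit to our upper bound.

For $k$-sets and their equivalence with levels, see Matoušek [2002, Chapter 11]. Viewing them through a lower envelope is standard in parametric optimization [Eppstein, 1998]. We claim no novelty for the two lemmas about lines. The first plays the role of the distinction between concave and convex vertices in the original proof. The second also follows, with another constant, from the cutting lemma [Matoušek, 2002, Chapter 4]. Our proof of it counts swaps, in the spirit of Edelsbrunner and Welzl [1985].

## 2 Preliminaries

Write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $[n]=\{1,\dots,n\}$. An *instance* consists of populations $p\in\mathbb N^n$ and a house size $H\in\mathbb N$. An *apportionment vector* is a vector $x\in\mathbb N_0^n$ with sum $H$. The *outcome* $f(\delta)=f(p,H;\delta)$ of the $\delta$-divisor method is the set of apportionment vectors $x$ that admit a *multiplier* $\lambda>0$ with
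$$x_i-1+\delta\;\le\;\lambda p_i\;\le\;x_i+\delta\qquad\text{for every } i\in[n].\tag{1}$$

**Breaking points.** Let $\tau_0=0$. Let $\tau_j$ be the largest number in $(\tau_{j-1},1]$ such that $f$ is constant on $I_j=(\tau_{j-1},\tau_j)$, stopping when $\tau_B=1$. The $B+1$ numbers $\tau_0,\dots,\tau_B$ are the *breaking points*. They depend only on the outcomes for $0<\delta<1$. We write $\beta(n)$ for the supremum of $B+1$ over all instances with $n$ states.

**Levels and $k$-sets.** An *arrangement* is a finite set of non-vertical lines, which we regard as affine functions. A *vertex* is a point on two or more of the lines. For $m$ lines and $0\le k<m$, the *$k$-level* is the graph of the pointwise $(k+1)$-th smallest value; the $m$-level is empty. The *complexity* of a level is the number of vertices on it.

A set $S$ of $k$ lines is a *$k$-set* if it has a *witness*, that is, a point strictly above the lines of $S$ and strictly below all the others. Maximizing over all arrangements of $m$ lines and all $k$, we write $L(m)$ for the largest complexity of a $k$-level and $K(m)$ for the largest number of $k$-sets.

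## 3 Counting the Outcomes of Stationary Divisor Methods

We first relate outcomes to $k$-sets and state the theorem (Section 3.1). We then prove the upper bound (Section 3.2) and the lower bound (Section 3.3).

### 3.1 Connection to $k$-Sets

Given an instance, consider the lines
$$\ell_{i,t}(\delta)=\frac{t+\delta}{p_i},\qquad i\in[n],\quad t\in\{0,\dots,H\},$$
where coinciding lines are distinguished by their indices. An apportionment vector $x$ selects the $H$ lines $S(x)=\{\ell_{i,t}:t<x_i\}$.

Let $0<\delta<1$. Condition (1) says that, at $\delta$, the selected lines have value at most $\lambda$ and the others have value at least $\lambda$. Moreover, every choice of $H$ lowest lines has the form $S(x)$, since $\ell_{i,t}(\delta)$ strictly increases with $t$. Thus *the vectors in $f(\delta)$ correspond exactly to the choices of $H$ lowest lines at $\delta$*, and the $H$-th smallest value is a multiplier for all of them.

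**Observation 1.** *The outcomes on $I_1,\dots,I_B$ are pairwise disjoint.*

*Proof.* Let $C_x$ be the sum of the lines in $S(x)$, an affine function of $\delta$. For $0<\delta<1$, the outcome $f(\delta)$ is the set of vectors minimizing $C_x(\delta)$. The function $\min_x C_x$ is concave and has finitely many maximal linear pieces. At an interior point of a piece, $C_x$ attains the minimum exactly when it agrees with the whole piece. Hence $f$ is constant inside each piece. Different pieces have different slopes, and therefore disjoint outcomes. The interiors of the pieces over $[0,1]$ are thus the intervals $I_j$. ∎

Given a family of $k$-sets, call a line *undecided* if it belongs to some but not all members of the family.

**Observation 2.** *For $m\in\mathbb N$, a family of $k$-sets with at most $m$ undecided lines has at most $K(m)$ members.*

*Proof.* Fix a witness for each member, and keep only the undecided lines. The members become distinct $k'$-sets, for a common $k'$, with the same witnesses. Now add lines above all these witnesses until there are $m$ lines. ∎

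The next two lemmas involve only lines. Both follow from a left-to-right sweep, given in Appendix A.

**Lemma 1.** *For every $m\in\mathbb N$, we have $K(m)-1\le L(m)\le 2K(m)-2$.*

**Lemma 2.** *For every $n\in\mathbb N$, we have $K(2n)\le 16K(n)$.*

We can now state the main result. Its last assertion is Theorem 1 of Cembrano et al. [2024].

**Theorem 1.** *For every $n\in\mathbb N$,*
$$K(n)+1\;\le\;\beta(n)\;\le\;K(2n)+1,\tag{2}$$
*and consequently*
$$\tfrac12L(n)+2\;\le\;\beta(n)\;\le\;16L(n)+17.\tag{3}$$
*In particular, let $g,h:\mathbb N\to\mathbb R$ satisfy $L(m)=\mathcal O(g(m))$ and $L(m)=\Omega(h(m))$. Then every instance with $n$ states has $\mathcal O(g(n))$ breaking points, and for every $n$ some instance with $n$ states has $\Omega(h(n))$ breaking points.*

Lemmas 1 and 2 turn (2) into (3). The last assertion follows from (3), because $L(n)\ge1$ for $n\ge2$. It remains to prove (2).

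### 3.2 Upper Bound on the Number of Breaking Points

Each state stays within one seat of its scaled population, and the scaling factor grows with $\delta$. This confines all outcomes to a small set of seats.

*Proof of the upper bound in (2).* Fix an instance, and choose $\delta_j\in I_j$ for each $j\in[B]$. To break ties, raise every line of state $i$ by $i\varepsilon$. For small $\varepsilon>0$, this removes all ties at $\delta_1,\dots,\delta_B$ and preserves all strict comparisons there. The $H$ lowest raised lines at $\delta_j$ then form an $H$-set, which corresponds to a vector $x^j\in f(\delta_j)$. By Observation 1, these $B$ sets are distinct.

Let $\lambda_j$ be the $H$-th smallest value of the original lines at $\delta_j$, so that $\lambda_j$ is a multiplier for $x^j$. All lines are increasing, so $\lambda_1\le\dots\le\lambda_B$. Since $0<\delta_j<1$, condition (1) gives $|x^j_i-\lambda_jp_i|<1$. For $j\le j'$ we therefore have
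$$x^j_i\;<\;\lambda_jp_i+1\;\le\;\lambda_{j'}p_i+1\;<\;x^{j'}_i+2.$$
By integrality, $x^1_i-1\le x^j_i\le x^B_i+1$ for all $i$ and $j$. The number of undecided lines is thus
$$\sum_{i=1}^n\Big(\max_j x^j_i-\min_j x^j_i\Big)\;\le\;\sum_{i=1}^n\big(x^B_i-x^1_i+2\big)\;=\;H-H+2n\;=\;2n.$$
Observation 2 gives $B\le K(2n)$. ∎

### 3.3 Lower Bound on the Number of Breaking Points

Suppose the populations are proportional to odd numbers $2a_i+1$. Then, at $\delta=1/2$, one multiplier leaves every state tied between $a_i$ and $a_i+1$ seats. Cembrano et al. [2024, Observation 3] use such a tie to produce a single outcome with exponentially many vectors. We perturb the populations so that a given arrangement decides how the tie is resolved.

*Proof of the lower bound in (2).* Take $n$ lines $u\mapsto a_iu+b_i$ and a value $k$ for which they have $K(n)$ $k$-sets. Regard these as subsets of $[n]$, and fix a witness for each.

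We may assume that $a_i\in\mathbb N$ and $b_i\in\mathbb Z$. Indeed, a small perturbation makes the coefficients rational and keeps all the witnesses valid. We then apply the map $(u,v)\mapsto(u,Nv+N'u)$, where $N>0$ is a common denominator and $N'$ is a large integer. This map preserves "above" and "below," and it replaces $(a_i,b_i)$ by $(Na_i+N',Nb_i)$.

For a large integer $M$, define the instance
$$p_i=M(2a_i+1)-b_i,\qquad H=k+\sum_{i=1}^n a_i.$$
For a $k$-set $S$ with witness $(u,v)$, put
$$\lambda=\frac1{2M+u},\qquad\delta=\frac{M-v}{2M+u}.$$
Substituting gives the identity
$$\lambda p_i-(a_i+\delta)\;=\;\lambda\,(v-a_iu-b_i).\tag{4}$$

As $M\to\infty$, we have $\lambda\to0^+$ and $\delta\to1/2$. There are finitely many witnesses, so a single $M$ makes all $p_i$ positive and ensures, for every witness, that $\lambda>0$, that $0<\delta<1$, and that (4) has absolute value less than $1$ for every $i$.

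By the definition of a witness, (4) is positive for $i\in S$ and negative for $i\notin S$. Hence the vector $x^S=a+\mathbf 1_S$, which has sum $H$, satisfies (1) with strict inequalities. Its $H$ lines are then strictly below all the others, at $\delta$ and in a neighborhood of $\delta$. So $\{x^S\}$ is the outcome on one of the intervals $I_j$. Different $k$-sets give different vectors, and therefore $B\ge K(n)$. ∎

**Example.** Take the lines $u$, $2u-1$, and $3u$, with $k=1$ and $M=10$. The construction gives $p=(30,51,70)$ and $H=7$, with the following outcomes.

| $S$ | witness $(u,v)$ | $\lambda$ | $\delta$ | $x^S$ |
|---|---|---|---|---|
| $\{1\}$ | $(2,\,5/2)$ | $1/22$ | $15/44$ | $(2,2,3)$ |
| $\{2\}$ | $(0,\,-1/2)$ | $1/20$ | $21/40$ | $(1,3,3)$ |
| $\{3\}$ | $(-2,\,-11/2)$ | $1/18$ | $31/36$ | $(1,2,4)$ |

## 4 Discussion

The proof uses no known estimate of $L(n)$, and every such estimate transfers through (3). Dey [1998] proved $L(n)=\mathcal O(n^{4/3})$ and Tóth [2001] proved $L(n)\ge ne^{\Omega(\sqrt{\ln n})}$. The same bounds therefore hold for $\beta(n)$, which is Corollary 1 of Cembrano et al. [2024]. Improvements on Dey's bound have recently been announced for the closely related halving-line problem; see OpenAI [2026].

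In the lower bound, $H$ does not depend on $M$. All $K(n)$ outcomes can therefore be placed in an arbitrarily small neighborhood of the Webster/Sainte-Laguë threshold $1/2$ without enlarging the house. The house size does depend on the integer slopes, which we have not bounded. We thus do not settle the question of Cembrano et al. about the joint dependence on $n$ and $H$.

## A Proofs Deferred from Section 3

Call an abscissa *regular* if no vertex lies over it. The witnesses of a $k$-set form an open set, so every $k$-set has a witness with a regular abscissa.

### A.1 Proof of Lemma 1

For regular $u$, let $S_k(u)$ be the set of the $k$ lowest lines at $u$. These sets are exactly the $k$-sets. Each occupies an interval of abscissas, because the conditions $\ell(u)<\ell'(u)$ for $\ell\in S$ and $\ell'\notin S$ are linear in $u$. As $u$ increases, the number of changes of $S_k$ is therefore one less than the number of $k$-sets.

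The set $S_k$ can change only where the $k$-th and $(k+1)$-th smallest values agree, which gives a vertex on the $k$-level. Hence $K(m)-1\le L(m)$.

Conversely, consider a vertex on the $k$-level. Just before and just after it, the lines through it occupy two or more consecutive positions in the vertical order, and their order is reversed at the vertex. These positions include $k+1$, so they include $k$ or $k+2$. In the first case $S_k$ changes, and in the second case $S_{k+1}$ changes. Distinct vertices of a level have distinct abscissas, so $L(m)\le2(K(m)-1)$. ∎

### A.2 Proof of Lemma 2

Fix $2n$ lines and a value $k$, and give each $k$-set a witness with a regular abscissa. Let $c$ be the number of pairs of lines that cross to the left of this witness, so that $c\le\binom{2n}{2}<2n^2$. Sort the $k$-sets into $16$ groups according to $\lfloor 8c/n^2\rfloor$. By Observation 2, it suffices to show that each nonempty group has at most $n$ undecided lines.

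Fewer than $n^2/8$ pairs cross between the leftmost and rightmost witnesses of a group. Number the lines from bottom to top at the leftmost witness, whose $k$-set is then $\{1,\dots,k\}$.

Suppose line $k+d$, with $d\ge1$, belongs to a member $T$ of the group. Since $|T|=k$, at least $d$ lines with smaller numbers are outside $T$, and line $k+d$ has crossed each of them. If $r$ lines numbered above $k$ are undecided, they thus account for at least $1+2+\dots+r\ge r^2/2$ distinct crossing pairs. Hence $r<n/2$.

Symmetrically, if line $k+1-d$ is missing from a member, it has crossed at least $d$ lines with larger numbers. So fewer than $n/2$ of the lines $1,\dots,k$ are undecided. In total, fewer than $n$ lines are undecided. ∎
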